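\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[margin=2.57cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Ratio-Based Estimator of the CO$_2$ Airborne Fraction:\\ Exact Rates and Limit Laws through Zero Emissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CO$_2$ airborne fraction is commonly estimated by averaging $T$ yearly ratios of atmospheric growth to emissions. For emissions that follow a random walk with drift, Bennedsen, Hillebrand and Koopman proved that the error of this average is $o_p(T^{-1+\gamma})$ for every $\gamma>0$. They obtained a limit law only for deterministic emissions and Gaussian errors. We show that, under their assumptions, $T$ times the error converges almost surely. We then find the limit law for arbitrary initial levels of emissions, with errors that may be serially dependent and correlated with emissions. If the initial level is large and emissions do not change sign, the estimator obeys a central limit theorem, and its efficiency relative to least squares is explicit. If emissions pass through zero, the rate is exactly $T$ and the limit has Cauchy-type tails with an explicit constant. When the net-zero date is random, this convergence requires only ergodicity and first moments. For a fixed initial level, and on net-zero paths, the Newey--West $t$-statistic tends to one in absolute value. The least-squares estimator is asymptotically Gaussian in all of these cases.
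\end{abstract}

\newpage

The \emph{airborne fraction} (AF) measures how much of the carbon dioxide (CO$_2$) released by human activity is left in the air after the land and the oceans have taken their share. It is traditionally computed by dividing the yearly growth of atmospheric CO$_2$, $G_t$, by yearly emissions, $E_t$ (e.g.\ Canadell et al., 2007; Raupach et al., 2014). The accuracy of such ratios matters for reading the historical record. It matters more for mitigation scenarios, in which the denominator is meant to reach zero.

Bennedsen, Hillebrand and Koopman (2024), henceforth BHK, compare the average of $T$ ratios with the least-squares slope of $G_t$ on $E_t$, in a cointegrated model where emissions are a random walk with drift. They deduce from Park (1992) that the slope is asymptotically Gaussian at rate $T^{3/2}$. For the average of ratios with independent and identically distributed (iid) errors, their Proposition S2 bounds the estimation error by $o_p(T^{-1+\gamma})$ for every $\gamma>0$.\footnote{We follow the numbering of BHK's propositions in arXiv:2311.01053.} Their Proposition S4 reaches the rate $T$ after the random walk has been removed from emissions. It gives a Gaussian limit for Gaussian errors and excludes one for skewed errors. For emissions near zero, BHK offer a result on the non-existence of moments and simulations, but no limit theorem.

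Later studies of the AF address measurement error (Vera-Vald\'es and Grivas, 2024) and trend estimation with delta-method weights (Vera-Vald\'es, 2026). In econometrics, P\"otscher (2013) and Sakarya and de Jong (2022) study sums of negative powers of integrated processes without drift. We know of no earlier limit law for the ratio-based estimator in the model of BHK with its stochastic trend retained.

In this study, we derive that law. We first replace the bound of BHK by almost sure convergence at rate $T$, under weaker assumptions. Our main result then lets the initial level of emissions diverge with $T$ in an arbitrary way. This covers samples that stay far from zero emissions, samples that cross zero, and the transition between the two. The signs of emissions at the two ends of the sample decide which of two limit laws applies. We also show that the usual robust standard error of the ratio-based estimator is inconsistent for a fixed initial level and on net-zero paths.

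The net-zero limit is the Stieltjes transform of a stationary signed measure. For \emph{positive} measures, such transforms are known to be Cauchy distributed (Aizenman and Warzel, 2015; Najnudel and Nikeghbali, 2026), and we use that fact as a tool. We also draw on the ergodic Hilbert transform of Cotlar (1955), on renewal and Palm theory (Blackwell, 1953; Berbee, 1979), and on an averaging argument of Gou\"ezel (2020).

\section*{Atmospheric growth, emissions, and the initial level}

We work with the model of BHK,
\begin{align}\label{eq:model}
G_t=\alpha E_t+u_t,\qquad E_t=E_0+S_t,\qquad S_t-S_{t-1}=b+\xi_t,\qquad S_0=0,
\end{align}
where $\alpha$ is the AF, $b\neq0$ is the drift, and $(u_t,\xi_t)$ is stationary. The ratio-based and the regression-based estimators are
\begin{align*}
\hat\alpha_1=\frac1T\sum_{t=1}^T\frac{G_t}{E_t},\qquad
\hat\alpha_2=\frac{\sum_{t=1}^TE_tG_t}{\sum_{t=1}^TE_t^2}.
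\end{align*}

Holding $E_0$ fixed as $T$ grows describes a sample that begins close to zero emissions and moves away from zero. Neither application is of this kind. Emissions in 1959 already equalled about forty years of drift, and a mitigation scenario begins high and reaches zero after several decades. We therefore allow $E_0$ to depend on $T$.

Unless stated otherwise, the main text assumes that $(u_t,\xi_t)$ is a zero-mean linear process satisfying Assumption (C) of Section \ref{s:setting}. This admits stationary vector ARMA errors with continuously distributed innovations, finite variances, and positive long-run variances. We write $\sigma^2$ for the long-run variance of $u_t$. No exogeneity is assumed. Several results hold under much weaker conditions, which are given in the Supplementary Information.

\section*{Limit laws for the two estimators}

The regression-based estimator needs no distinction of cases. For any sequence of initial levels, Proposition \ref{p:ols} gives
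\begin{align}\label{eq:ols}
\sqrt{T(E_0^2+E_0E_T+E_T^2)/3}\;(\hat\alpha_2-\alpha)\dto N(0,\sigma^2).
\end{align}
Its rate is thus never slower than $T^{3/2}$, even when emissions cross zero.

For the ratio-based estimator with fixed $E_0$, Proposition \ref{p:fixed} gives
\begin{align}\label{eq:L}
T(\hat\alpha_1-\alpha)\rightarrow L=\sum_{t=1}^\infty\frac{u_t}{E_t}\qquad\text{almost surely}.
\end{align}
The Gaussian limit of BHK does not survive the stochastic trend. If $u_t$ and $\xi_t$ are independent iid sequences and $\xi_t$ is not degenerate, then $L$ is non-Gaussian even for Gaussian $u_t$ (Proposition \ref{p:notG}).

To describe the remaining cases, extend $S_k$ to all integers $k$ through \eqref{eq:model}. Define the law of a random variable $H$ by
\begin{align}\label{eq:H}
P(H\le y)=\frac1b\,\E\int_0^{S_1}\one\{F(\ell)\le y\}\,d\ell,\qquad
F(\ell)=\lim_{n\to\infty}\sum_{|k|\le n}\frac{u_k}{S_k-\ell},
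\end{align}
with the usual sign convention for the integral when $S_1<0$. Thus $H$ is the total error accumulated along an infinitely long path that crosses a level placed at random.

Our main result is Proposition \ref{p:main}. If $T\to\infty$ and $|E_0|\to\infty$, at any relative speed, then uniformly in $y$,
\begin{align}
P\big(E_0E_T>0,\ \sqrt{TE_0E_T}\,(\hat\alpha_1-\alpha)\le y\big)&=P(E_0E_T>0)\,\Phi(y/\sigma)+o(1),\label{eq:main1}\\
P\big(E_0E_T<0,\ T(\hat\alpha_1-\alpha)\le y\big)&=P(E_0E_T<0)\,P(H\le y)+o(1),\label{eq:main2}
\end{align}
where $\Phi$ is the standard Gaussian distribution function. Provided that emissions do not repeat a value exactly, Proposition \ref{p:tails} shows that
\begin{align}\label{eq:tail}
\lim_{y\to\infty}yP(H>y)=\lim_{y\to\infty}yP(H<-y)=\frac{\E|u_0|}{|b|}.
\end{align}
Hence $H$ has no mean, whatever the distribution of the errors. The constant in \eqref{eq:tail} is unaffected by serial dependence and by the variability of emissions.

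\subsection*{Standard errors of the ratio-based estimator}

BHK report standard errors for $\hat\alpha_1$ of the type proposed by Newey and West (1987). Proposition \ref{p:hac} shows that, for fixed $E_0$ and on net-zero paths, this standard error reproduces the \emph{realized} error $|\hat\alpha_1-\alpha|$ up to $o_p(1/T)$. The $t$-statistic at the true value therefore tends to one in absolute value (in the case of fixed $E_0$, on the event $L\ne0$). A nominal 95\% interval then covers $\alpha$ with probability tending to one, while any interval narrower than a fixed fraction of $\pm1$ standard error covers it with probability tending to zero.

\section*{Precision of the estimators over 1959--2022}

When emissions keep their sign, \eqref{eq:ols} and \eqref{eq:main1} give the ratio of the asymptotic standard deviations of $\hat\alpha_2$ and $\hat\alpha_1$ as
\begin{align*}
\sqrt{\frac{3r}{1+r+r^2}},\qquad r=E_T/E_0.
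\end{align*}
If $r$ has a finite positive limit, the two estimators converge at the same rate.

As an illustration, we insert the values reported by BHK, namely $T=64$, $E_0=4.3433$ and $b=0.1043$. We set $E_T=E_0+bT$ and use their residual standard deviation $0.9088$ for $\sigma$. The formulas give standard deviations of $0.0164$ for $\hat\alpha_1$ and $0.0143$ for $\hat\alpha_2$, a ratio of $0.87$. The standard errors that BHK compute from the data are $0.0159$ and $0.0141$, a ratio of $0.89$. The modest historical gain from regression is thus what \eqref{eq:main1} predicts.

\section*{Precision of the estimators on a path to net zero}

Suppose that the trend $E_0+bt$ reaches zero after a fraction $\tau\in(0,1)$ of the sample. Since the sinks may go on absorbing carbon at that date, we now allow $\mu=\E u_t$ to differ from zero. Proposition \ref{p:zero} shows that
\begin{align*}
T(\hat\alpha_1-\alpha)\dto H+\frac{\mu}{b}\log\frac{1-\tau}{\tau}.
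\end{align*}
If $\tau$ has a density and is independent of the errors, this holds for all stationary ergodic errors with finite means and $\E\xi_t=0$. Long memory and infinite variances are allowed. If $u_t$ is always negative, the limit for given $\tau$ is exactly Cauchy, with scale $\pi|\mu/b|$.

For a sense of magnitude, let emissions start at 11 GtC/yr and fall by 0.2 GtC/yr each year for $T=78$ years. Let the errors be iid Gaussian with mean zero and standard deviation $0.9088$. Then \eqref{eq:ols} gives $\hat\alpha_2$ a standard deviation of about $0.02$, whereas \eqref{eq:tail} puts the probability of $|\hat\alpha_1-\alpha|>1$ at about 9\%. These figures, like those of the previous section, are evaluations of asymptotic formulas and not finite-sample bounds.

\section*{Discussion}

Table \ref{tab:summary} collects the results. They support the preference of BHK for the regression-based estimator and show where it matters. Far from zero emissions, averaging ratios costs only a constant factor in precision. A single passage through zero slows the rate to $T$ and produces tails too heavy for a mean to exist, even in the limit.

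The theory concerns a constant $\alpha$ and a constant non-zero drift. Curved emission trends and the Kalman smoother that BHK use for a time-varying AF are not covered.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
\textbf{Case} & \textbf{BHK} & \textbf{This study}\\ \hline
$\hat\alpha_2$ & Gaussian limit for fixed $E_0$ & Gaussian limit, uniformly in $E_0$\\ \hline
$\hat\alpha_1$, fixed $E_0$ & Error $o_p(T^{-1+\gamma})$ for iid $u_t$ & Almost sure limit at rate $T$ for dependent $u_t$\\ \hline
$\hat\alpha_1$, large $|E_0|$, no crossing & No limit theorem & Gaussian limit at rate $\sqrt{TE_0E_T}$\\ \hline
$\hat\alpha_1$, large $|E_0|$, crossing & No limit theorem & Limit $H$ at rate $T$, with exact tails\\ \hline
\end{tabularx}
\caption{Summary of limit theorems}\label{tab:summary}
\end{table}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

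Aizenman, M. and S. Warzel (2015). On the ubiquity of the Cauchy distribution in spectral problems. \emph{Probab. Theory Related Fields 163}, 61--87.

Bennedsen, M., E. Hillebrand, and S. J. Koopman (2024). A regression-based approach to the CO$_2$ airborne fraction. \emph{Nature Communications 15}, 8507. arXiv:2311.01053.

Berbee, H. C. P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112, Amsterdam.

Blackwell, D. (1953). Extension of a renewal theorem. \emph{Pacific J. Math. 3}, 315--320.

Boole, G. (1857). On the comparison of transcendents, with certain applications to the theory of definite integrals. \emph{Philos. Trans. Roy. Soc. London 147}, 745--803.

Canadell, J. G. et al. (2007). Contributions to accelerating atmospheric CO$_2$ growth from economic activity, carbon intensity, and efficiency of natural sinks. \emph{PNAS 104}, 18866--18870.

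Cotlar, M. (1955). A unified theory of Hilbert transforms and ergodic theorems. \emph{Rev. Mat. Cuyana 1}, 105--167.

Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z. 41}, 405--414.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Gou\"ezel, S. (2020). Variations around Eagleson's theorem on mixing limit theorems for dynamical systems. \emph{Ergodic Theory Dynam. Systems 40}. arXiv:1803.11450.

Halmos, P. R. (1949). A non-homogeneous ergodic theorem. \emph{Trans. Amer. Math. Soc. 66}, 284--288.

Hru\v{s}\v{c}\"ev, S. V. and S. A. Vinogradov (1981). Free interpolation in the space of uniformly convergent Taylor series. In \emph{Lecture Notes in Mathematics 864}. Springer.

Najnudel, J. and A. Nikeghbali (2026). Cauchy laws for zeta logarithmic derivatives and stationary Stieltjes transforms. arXiv:2609.15862.

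Newey, W. K. and K. D. West (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. \emph{Econometrica 55}, 703--708.

Park, J. Y. (1992). Canonical cointegrating regressions. \emph{Econometrica 60}, 119--143.

Petersen, K. (1983). Another proof of the existence of the ergodic Hilbert transform. \emph{Proc. Amer. Math. Soc. 88}, 39--43.

Phillips, P. C. B. and V. Solo (1992). Asymptotics for linear processes. \emph{Ann. Statist. 20}, 971--1001.

P\"otscher, B. M. (2013). On the order of magnitude of sums of negative powers of integrated processes. \emph{Econometric Theory 29}, 642--658.

Raupach, M. R. et al. (2014). The declining uptake rate of atmospheric CO$_2$ by land and ocean sinks. \emph{Biogeosciences 11}, 3453--3475.

Sakarya, N. and R. M. de Jong (2022). Negative powers of integrated processes. \emph{Econometric Theory 38}, 339--369.

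Vera-Vald\'es, J. E. (2026). Leveraging multi-model land-use emissions reveals a rising airborne fraction of atmospheric CO$_2$ over the past six decades. arXiv:2605.30242.

Vera-Vald\'es, J. E. and C. Grivas (2024). Robust estimation of carbon dioxide airborne fraction under measurement errors. arXiv:2411.07836.

West, K. D. (1988). Asymptotic normality, when regressors have a unit root. \emph{Econometrica 56}, 1397--1417.
\par}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theremark}{S\arabic{remark}}
\begin{center}\textbf{\large Supplementary Information}\end{center}

\section{Assumptions and the regression-based estimator}\label{s:setting}

From now on, emissions are denoted by $z_t=z_0+S_t$. We put $x_t=S_t-bt$ and
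\begin{align*}
U_t=\sum_{s=1}^tu_s,\qquad W_n(r)=n^{-1/2}U_{\lfloor nr\rfloor},\qquad
C_T=T(\hat\alpha_1-\alpha)=\sum_{t=1}^T\frac{u_t}{z_t}.
\end{align*}
The initial level $z_0$ may depend on $T$ and is non-random unless stated otherwise. If some $z_t$ is zero, $\hat\alpha_1$ may be given any value. In each result below, this event has probability zero or tending to zero.

Changing the signs of $G_t,z_t,u_t,\xi_t$ and $b$ leaves both estimators and the law \eqref{eq:H} unchanged. \emph{All proofs and lemmas therefore take $b>0$.}

A distribution is \emph{non-arithmetic} if it is not concentrated on $d\mathbb Z$ for any $d>0$. We use four assumptions.
\begin{itemize}
\item[(A)] The sequence $(u_t,\xi_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, with $\E|u_0|+\E|\xi_0|<\infty$ and $\E\xi_0=0$. We write $\mu=\E u_0$.
\item[(B)] Assumption (A) holds with $\mu=0$ and finite variances. Moreover, $\E U_n^2=O(n)$ and $W_n\dto\sigma W$ in $D[0,1]$, where $W$ is a standard Brownian motion and $\sigma>0$.
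\item[(M)] There is an iid sequence $(e_t)$ such that $\xi_t=\eta_t+g_t-g_{t-1}$, where $(u_t,g_t)$ is a fixed measurable function of $(e_{t+j})_{j\in\mathbb Z}$, the variable $\eta_t=\eta(e_t)$ is integrable with mean zero, and $b+\eta_t$ is non-arithmetic.
\item[(C)] We have $(u_t,\xi_t)'=\sum_{j\ge0}A_je_{t-j}$, where the $e_t$ are iid vectors with mean zero and finite variance, and $\sum_jj\|A_j\|<\infty$. The components of $(\zeta_t,\eta_t)'=(\sum_jA_j)e_t$ have variances $\sigma^2>0$ and $\varsigma^2>0$, and $b+\eta_t$ is non-arithmetic.
\end{itemize}
Under (C), the vector $(u_t-\zeta_t,\xi_t-\eta_t)$ is the first difference of a stationary square-integrable linear process (the Beveridge--Nelson decomposition; see Phillips and Solo, 1992). Its partial sums over $n$ consecutive dates are therefore uniformly $o_p(\sqrt n)$. Hence (C) implies (B), (M), and $x_T/\sqrt T\dto N(0,\varsigma^2)$.

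For a continuously differentiable function $q$, summation by parts gives
\begin{align}\label{eq:q}
n^{-1/2}\sum_{t=1}^nq(t/n)u_t=q(1)W_n(1)-\int_0^1W_n(r)q'(r)\,dr,
\end{align}
which tends to $N(0,\sigma^2\int q^2)$ if $W_n\dto\sigma W$. The next lemma allows the weights to be perturbed in a way that depends on the errors.

\begin{lemma}\label{l:weights}
Suppose that $W_n\dto\sigma W$. Let $d_{n,t}$ be random variables with $\max_{t\le n}|d_{n,t}|\pto0$ and $\sum_{t<n}|d_{n,t+1}-d_{n,t}|=O_p(1)$. Then $n^{-1/2}\sum_{t\le n}d_{n,t}u_t\pto0$.
\end{lemma}

\begin{proof}
Split $\{1,\dots,n\}$ into at most $J$ blocks of length at most $\lceil n/J\rceil$. Let $w_{n,J}$ be the maximum of $n^{-1/2}|U_t-U_s|$ over $0\le s\le t\le n$ with $t-s\le\lceil n/J\rceil$. Summing by parts within each block,
\begin{align*}
\Big|n^{-1/2}\sum_{t\le n}d_{n,t}u_t\Big|\le w_{n,J}\Big(J\max_{t\le n}|d_{n,t}|+\sum_{t<n}|d_{n,t+1}-d_{n,t}|\Big).
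\end{align*}
Since $W$ is continuous, $\lim_J\limsup_nP(w_{n,J}>\eps)=0$ for each $\eps>0$. Let $n\to\infty$ and then $J\to\infty$.
\end{proof}

For fixed $z_0$, the following result is essentially that of West (1988) and Park (1992). We need it for arbitrary initial levels.

\begin{proposition}\label{p:ols}
Assume (A) and $W_n\dto\sigma W$. For any sequence of initial levels,
\begin{align*}
Z_T:=\sqrt{T(z_0^2+z_0z_T+z_T^2)/3}\;(\hat\alpha_2-\alpha)\dto N(0,\sigma^2).
\end{align*}
\end{proposition}

\begin{proof}
Let $s_T^2=\int_0^1(z_0+bTr)^2dr\ge b^2T^2/12$ and $q_T(r)=(z_0+bTr)/s_T$. Then $z_t/s_T=q_T(t/T)+x_t/s_T$. By the ergodic theorem, the weights $x_t/s_T$ satisfy the conditions of Lemma \ref{l:weights}. The $q_T$ are affine with $\int q_T^2=1$, so their coefficients are bounded. Consequently, both $T^{-1}\sum z_t^2$ and $(z_0^2+z_0z_T+z_T^2)/3$ equal $s_T^2(1+o_p(1))$, and
\begin{align}\label{eq:Z}
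Z_T=T^{-1/2}\sum_{t=1}^Tq_T(t/T)u_t+o_p(1).
\end{align}
Every subsequence has a further subsequence along which $q_T$ converges, and \eqref{eq:q} gives the limit $N(0,\sigma^2)$ along it.
\end{proof}

\section{The ratio-based estimator with a fixed initial level}

In this section, $z_0$ is fixed and $P(z_t=0)=0$ for all $t\ge1$.

\begin{proposition}\label{p:fixed}
\begin{enumerate}
\item[(i)] Suppose that $x_t/t\to0$ and $U_t/t\to0$ almost surely, that $\sup_t\E\xi_t^2<\infty$, and that
\begin{align}\label{eq:sum}
\sum_{t\ge1}t^{-2}(\E U_t^2)^{1/2}<\infty.
\end{align}
Then $C_T$ converges almost surely to a finite limit $L$.
\item[(ii)] Under (A) with $\mu=0$, we have $C_T=o(\log T)$ almost surely. For each positive sequence $\eps_T\to0$, there are errors in this class for which $|C_T|/(\eps_T\log T)\pto\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $0\le k<n$, summation by parts gives
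\begin{align}\label{eq:abel}
\sum_{t=k+1}^n\frac{u_t}{z_t}=\frac{U_n}{z_n}-\frac{U_k}{z_{k+1}}+\sum_{t=k+1}^{n-1}\frac{U_t(b+\xi_{t+1})}{z_tz_{t+1}}.
\end{align}
By the Cauchy--Schwarz inequality and \eqref{eq:sum}, the series $\sum_tt^{-2}|U_t||b+\xi_{t+1}|$ has finite mean, so it converges almost surely. Also $|z_t|\ge bt/2$ for all large $t$. Hence \eqref{eq:abel} tends to zero as $k,n\to\infty$. For later use, note that this convergence is uniform over $z_0$ in bounded subsets of $\mathbb C$.

(ii) The ergodic theorem and summation by parts give $\sum_{t\le T}u_t/t=o(\log T)$ and $\sum_{t\le T}|u_t|/t=O(\log T)$. Since $1/z_t=(1+o(1))/(bt)$, the first claim follows.

For the second, take $z_t=t$ and a convex sequence $\gamma(k)$ decreasing to zero with $\gamma(T)\ge\eps_T$. By P\'olya's criterion, $\gamma$ is the autocovariance of a centred stationary Gaussian sequence $u_t$. This sequence is ergodic because $\gamma(k)\to0$. The variable $C_T$ is centred Gaussian with variance at least $\eps_T\log^2T$, which proves the claim.
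\end{proof}

\begin{remark}
Part (i) applies under (B). It also applies under the hypotheses of Proposition S2 of BHK, where $u_t$ is iid with finite variance, $\xi_t$ is covariance-stationary, and $x_t/t\to0$. Some condition like \eqref{eq:sum} is needed, since $\sum u_t/t$ can diverge (Halmos, 1949). In the Gaussian example with $\gamma(k)=\log^{-p}(2+k)$, condition \eqref{eq:sum} holds for $p>2$. For $0<p\le2$ the rate $T$ fails, because $Var(C_T)\ge\sum_{t\le T}\gamma(t)t^{-1}\log t\to\infty$.
\end{remark}

\begin{proposition}\label{p:notG}
Let $(u_t)$ and $(\xi_t)$ be independent iid sequences with zero means and finite variances, and let $\sigma^2=\E u_1^2>0$.
\begin{enumerate}
\item[(i)] If $\xi_t=0$, then $L$ is Gaussian if and only if $u_1$ is Gaussian.
\item[(ii)] If $Var(\xi_1)>0$ and $3\sigma^4\le\E u_1^4\le\infty$, then $L$ is not Gaussian.
\end{enumerate}
\end{proposition}

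\begin{proof}
(i) Sufficiency is Proposition S4(ii) of BHK. Conversely, independent summands of a Gaussian variable are Gaussian (Cram\'er, 1936), and $u_1/z_1$ is independent of $L-u_1/z_1$.

(ii) Suppose that $L$ is Gaussian. Given the path $z=(z_t)$, the variable $L$ is an $L^2$-convergent sum of independent centred terms. Jensen's inequality gives $\E L^4\ge\E u_1^4\,\E z_1^{-4}$, so $\E u_1^4<\infty$. With $v=\sum_tz_t^{-2}$,
\begin{align*}
\E(L^2\mid z)=\sigma^2v,\qquad \E(L^4\mid z)=3\sigma^4v^2+(\E u_1^4-3\sigma^4)\sum_tz_t^{-4}\ge3\sigma^4v^2.
\end{align*}
The identity $\E L^4=3(\E L^2)^2$ now forces $v$ to be almost surely constant. Exchanging $\xi_{n+1}$ and $\xi_{n+2}$ preserves the law of $z$ and changes only $z_{n+1}$. Therefore $(z_n+b+\xi_{n+1})^2=(z_n+b+\xi_{n+2})^2$ almost surely, so that $\xi_{n+1}=\xi_{n+2}$ or $z_n+z_{n+2}=0$. The probability of the second event tends to zero with $n$. Thus $\xi_1=\xi_2$ almost surely, contradicting $Var(\xi_1)>0$.
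\end{proof}

\section{The ratio-based estimator when emissions pass through zero}

Throughout this section, (A) holds. Emissions cross zero when $S_t$ crosses the level $\ell_T=-z_0$. We first construct the stationary view of the path from a level. We then show that the view from $\ell_T$ converges to it, and finally we study the resulting law.

\subsection{Construction of the limit}

The following is a form of the Palm construction (cf.\ Berbee, 1979). Realize the errors on a space $(\Omega,P)$ with an invertible ergodic shift $\theta$, so that $u_k=u_0\circ\theta^k$ and $S_j\circ\theta^k=S_{j+k}-S_k$. Under (M), $\Omega$ is the sequence space of $(e_t)$. We discard invariant null sets as needed. Since $S_k/k\to b$ as $|k|\to\infty$, the set $\cS=\{S_k:k\in\mathbb Z\}$ is locally finite, and
\begin{align*}
N(\omega,\ell)=\min\{k\in\mathbb Z:S_k(\omega)>\ell\}
\end{align*}
is finite, with $N(\omega,\ell)/\ell\to1/b$ as $\ell\to\infty$.

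Let $m$ be the product of $P$ and Lebesgue measure on $\Omega\times\mathbb R$. The maps
\begin{align*}
\Theta(\omega,\ell)=(\theta\omega,\ell-S_1(\omega)),\qquad\phi_s(\omega,\ell)=(\omega,\ell+s)
\end{align*}
commute and preserve $m$. We call a measurable function $X$ \emph{undated} if $X\circ\Theta=X$, and a set undated if its indicator is. Such a function does not depend on which year is labelled zero.

Since $N\circ\Theta=N-1$, the images of $D=\{N=0\}$ under the powers of $\Theta$ partition $\Omega\times\mathbb R$. For $f\in L^1(m)$, put $\bar f=\sum_{k\in\mathbb Z}f\circ\Theta^k$. For undated $X$, put $QX=b^{-1}\int_DX\,dm$. Splitting the integral along the partition gives
\begin{align}\label{eq:unfold}
\int fX\,dm=b\,Q(\bar fX),
\end{align}
whenever $f,X\ge0$ or $fX$ is integrable. For $f=\one\{S_1>\ell\}-\one\{0>\ell\}$, the sum telescopes to $\bar f=1$. Hence
\begin{align*}
QX=\frac1b\,\E\int_0^{S_1}X(\cdot,\ell)\,d\ell
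\end{align*}
for bounded undated $X$. In particular, $Q$ is a probability measure on the undated sets, and such a set is $Q$-null exactly when it is $m$-null.

The indicator $f$ of $\phi_sD$ also has $\bar f=1$, so each $\phi_s$ preserves $Q$. For bounded undated $X$, Birkhoff's theorem shows that $r^{-1}\int_0^rX(\omega,\ell+s)\,ds$ converges almost everywhere. The limit does not depend on $\ell$, so it is a $\theta$-invariant function of $\omega$ and hence constant. Thus
\begin{align}\label{eq:birk}
\frac1r\int_0^rX(\omega,\ell)\,d\ell\rightarrow QX\qquad\text{for $P$-almost every }\omega.
\end{align}

We use the theorem of Cotlar (1955); see also Petersen (1983). It states that if $\phi$ is an invertible measure-preserving map of a probability space and $h$ is integrable, then $\sum_{0<|j|\le n}h\circ\phi^j/j$ converges almost everywhere.

\begin{lemma}\label{l:F}
Almost surely, $F(w)=\lim_n\sum_{|k|\le n}u_k/(S_k-w)$ exists locally uniformly on $\mathbb C\setminus\cS$ and is meromorphic. For any real $\ell$, summing over $|S_k-\ell|\le r$ and letting $r\to\infty$ gives the same limit. For each $c>1$,
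\begin{align}\label{eq:asym}
\sum_{k=-n_1}^{n_2}\frac{u_k}{S_k-w}-\frac\mu b\log\frac{n_2}{n_1}\rightarrow F(w)
\end{align}
locally uniformly as $n_1,n_2\to\infty$ with $1/c\le n_2/n_1\le c$. Under (B), one may take $c=\infty$.
\end{lemma}

\begin{proof}
The averages of $u_k$ and of $|u_k|$ converge almost surely in both directions of time. This has two consequences. First, $\sum_k|u_k|/(1+S_k^2)<\infty$. Second, the terms with $|k|=n+o(n)$ contribute $o(1)$ in total absolute value, uniformly for bounded $w$. Since $S_k/k\to b$, truncation at $|k|\le n$ and truncation at $|S_k-\ell|\le bn+O(1)$ are therefore equivalent.

The function $h(\omega,\ell)=\sum_ku_k\one\{-\frac12<S_k-\ell\le\frac12\}$ is undated, and it is $Q$-integrable by \eqref{eq:unfold}. Apply Cotlar's theorem to $\phi_1$. For almost every $\omega$, there is then an $\ell$ for which $\sum_{0<|j|\le n}h(\omega,\ell+j)/j$ converges. If $|S_k-\ell-j|\le\frac12$ and $|j|$ is large, then $1/(S_k-w)-1/j=O(j^{-2})$, uniformly for bounded $w$. These differences, multiplied by $u_k$, are absolutely summable by the first consequence above. Hence, apart from finitely many terms, the sums defining $F$ converge uniformly on each bounded set. This proves the first two assertions.

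Uniformly in $n\le n'\le cn$ and bounded $w$,
\begin{align*}
\sum_{k=n+1}^{n'}\frac{u_k}{S_k-w}=\frac1b\sum_{k=n+1}^{n'}\frac{u_k}k+o(1)=\frac\mu b\log\frac{n'}n+o(1),
\end{align*}
where the last step is summation by parts with $U_k=\mu k+o(k)$. Negative indices give the same expression with the opposite sign, which proves \eqref{eq:asym}. Under (B), the argument at \eqref{eq:abel}, applied forwards and backwards in time, shows that the two one-sided series converge separately.
\end{proof}

Set $F=0$ on $\cS$. By \eqref{eq:asym}, the function $(\omega,\ell)\mapsto F(\ell)$ is undated. Its law under $Q$ is the law of $H$ in \eqref{eq:H}.

\subsection{Convergence to the limit}

Relation \eqref{eq:birk} handles a level drawn at random. For a prescribed level, we use the renewal theorem in the following form (Blackwell, 1953; Feller, 1971, Section XI.9). Let $S_j$ have iid non-arithmetic steps with mean $b\in(0,\infty)$, and let $\chi$ be continuous with compact support. Then $\rho(s)=\sum_{j\ge0}\E\chi(s-S_j)$ is bounded, tends to $b^{-1}\int\chi$ as $s\to\infty$, and tends to zero as $s\to-\infty$.

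\begin{lemma}\label{l:level}
Assume (A) and (M), and let $\ell_T\to\infty$ be non-random.
\begin{enumerate}
\item[(a)] We have $P(\ell_T\in\cS)\to0$. Let $X_r\ge0$ be undated and lower semicontinuous in $\ell$ off $\cS$. Suppose that, almost surely, $X_r\to0$ locally uniformly off $\cS$ as $r\to\infty$. Then $\lim_r\limsup_TP(X_r(\cdot,\ell_T)>\eps)=0$ for every $\eps>0$.
\item[(b)] Let $X$ be bounded, undated, and continuous in $\ell$ off $\cS$. Let $Y_T$ be uniformly bounded random variables with $Y_T\circ\theta-Y_T\pto0$. Then $\E[Y_TX(\cdot,\ell_T)]-\E Y_T\,QX\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that, for all $X_1,X_2\in L^2(Q)$,
\begin{align}\label{eq:mix}
Q(X_1\cdot X_2\circ\phi_s)\rightarrow QX_1\,QX_2\qquad(s\to\infty).
\end{align}
The map $(\omega,\ell)\mapsto(\omega,\ell+g_0(\omega))$ preserves $m$ and commutes with $\phi_s$. It conjugates $\Theta$ to the corresponding map for the walk with steps $b+\eta_t$. In this step we may thus assume that $g_t=0$.

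For $i=1,2$, let $f_i(\omega,\ell)=a_i(\omega)\psi_i(\ell)$. Here $a_i$ is a bounded function of $e_{1-p},\dots,e_p$, and $\psi_i$ is continuous with compact support. With $\chi(s)=\int\psi_1(\ell)\psi_2(\ell+s)\,d\ell$, formula \eqref{eq:unfold} gives
\begin{align*}
b\,Q(\bar f_1\cdot\bar f_2\circ\phi_s)=\sum_{k\in\mathbb Z}\E\big[a_1\,(a_2\circ\theta^k)\,\chi(s-S_k)\big].
\end{align*}
Applied first to $|f_1|$ and $|f_2|$, this formula and the boundedness of $\rho$ show that the sum converges absolutely and that $\overline{|f_i|}\in L^2(Q)$.

The terms with $k\le0$ sum to $o(1)$ as $s\to\infty$, by the renewal theorem at $-\infty$. Each term with $0<k<2p$ also tends to zero. For $k\ge2p$, the three objects
\begin{align*}
(a_1,S_p),\qquad S_{k-p}-S_p,\qquad(a_2\circ\theta^k,S_k-S_{k-p})
\end{align*}
are independent. These terms therefore sum to $\E[a_1a'\rho(s-S_p-S')]$, where $(a',S')$ is an independent copy of $(a_2,-S_{-p})$. By bounded convergence, this tends to $b^{-1}\E a_1\E a_2\int\psi_1\int\psi_2=b\,Q\bar f_1\,Q\bar f_2$.

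So \eqref{eq:mix} holds for the functions $\bar f_i$. If $X\in L^2(Q)$ is orthogonal to all of them, then $X$ is $m$-integrable on each strip $\Omega\times[-K,K]$ and $\int fX\,dm=0$ for all such products $f$. Hence $X=0$. The $\bar f_i$ thus span a dense subspace, and \eqref{eq:mix} follows.

\emph{Step 2.} We show that, for every bounded undated $X$, every $\delta>0$, and $Y_T$ as in (b),
\begin{align}\label{eq:smooth}
\E\Big[Y_T\,\frac1\delta\int_0^\delta X(\cdot,\ell_T+s)\,ds\Big]-\E Y_T\,QX\rightarrow0.
\end{align}
The averaging argument is that of Gou\"ezel (2020, Section 2). We may assume that $QX=0$. The function $\hat Y_T(\omega,\ell)=Y_T(\theta^{N(\omega,\ell)}\omega)$ is undated. Since $N$ is finite and $Y_T\circ\theta^k-Y_T\pto0$ for each $k$, we have $\hat Y_T\circ\phi_j-Y_T\to0$ in measure on every set of finite $m$-measure, for each fixed $j$.

By \eqref{eq:unfold} with $f=\delta^{-1}\one\{0\le\ell\le\delta\}$, the left side of \eqref{eq:smooth} is $Q(\hat Y_T\,b\bar f\,X\circ\phi_{\ell_T})+o(1)$. By approximation in $L^1(Q)$, we may replace $b\bar f$ by a bounded undated function $X'$. For fixed $K$, the invariance of $Q$ gives
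\begin{align*}
Q(\hat Y_TX'\,X\circ\phi_{\ell_T})=Q(\hat Y_TR_T)+o(1),\qquad R_T=\frac1K\sum_{j=1}^K(X'\,X\circ\phi_{\ell_T})\circ\phi_j.
\end{align*}
Expanding the square and applying \eqref{eq:mix} to each term, we get
\begin{align*}
\limsup_TQR_T^2\le\|X'\|_\infty^2\,K^{-2}\sum_{i,j=1}^K\big|Q(X\cdot X\circ\phi_{|i-j|})\big|.
\end{align*}
The right side tends to zero as $K\to\infty$, again by \eqref{eq:mix}. This proves \eqref{eq:smooth}.

\emph{Step 3.} For (a), let $B_{r,\delta}$ be the undated set of all $(\omega,\ell)$ such that $[\ell-\delta,\ell+\delta]$ contains a point of $\cS$ or a point where $X_r>\eps$. Lower semicontinuity makes this set measurable. If $\ell_T\in\cS$ or $X_r(\omega,\ell_T)>\eps$, then $(\omega,\ell_T+s)\in B_{r,\delta}$ for all $s\in[0,\delta]$. By \eqref{eq:smooth} with $Y_T=1$, the probability of this event has upper limit at most $Q(B_{r,\delta})$. Local uniform convergence and \eqref{eq:unfold} give
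\begin{align*}
\limsup_rQ(B_{r,\delta})\le Q(\mathrm{dist}(\ell,\cS)\le\delta)\le2\delta/b.
\end{align*}
Letting $\delta\to0$ proves (a).

For (b), let $B_\delta$ be the set where $[\ell-\delta,\ell+\delta]$ meets $\cS$ or the oscillation of $X$ on this interval exceeds $\eps$. Then $Q(B_\delta)\to0$ as $\delta\to0$. By the same reasoning, $X(\cdot,\ell_T)$ is within $\eps$ of its average over $[\ell_T,\ell_T+\delta]$, except on an event of probability at most $Q(B_\delta)+o(1)$. Now (b) follows from \eqref{eq:smooth}.
\end{proof}

\begin{proposition}\label{p:zero}
Assume (A) and one of the following.
\begin{enumerate}
\item[(i)] $z_0=-b\tau T$, where $\tau$ is independent of the errors and has a density on $(0,1)$.
\item[(ii)] Assumption (M) holds, $z_0$ is non-random, and $-z_0/(bT)\to\tau\in(0,1)$.
\end{enumerate}
Then, with $H$ independent of $\tau$,
\begin{align*}
T(\hat\alpha_1-\alpha)\dto H+\frac\mu b\log\frac{1-\tau}\tau.
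\end{align*}
In case (i), this also holds conditionally on almost every realization of the errors.
\end{proposition}

\begin{proof}
For $\ell\notin\cS$ and $N=N(\omega,\ell)$, define
\begin{align*}
\Delta_{r,c}(\ell)=\sup\Big|\sum_{k=N-n_1}^{N+n_2}\frac{u_k}{S_k-\ell}-F(\ell)-\frac\mu b\log\frac{n_2}{n_1}\Big|,
\end{align*}
where the supremum is over integers $n_1,n_2\ge r$ with $1/c\le n_2/n_1\le c$. Put $\Delta_{r,c}=0$ on $\cS$. This function is undated. Since $N$ is locally constant off $\cS$, it is lower semicontinuous there, and by Lemma \ref{l:F} it tends to zero locally uniformly as $r\to\infty$.

Write $N_T=N(\omega,\ell_T)$. Suppose that $\ell_T\notin\cS$ and that the pair $(n_1,n_2)=(N_T-1,T-N_T)$ lies in the range of the supremum. Then
\begin{align}\label{eq:approx}
\Big|C_T-F(\ell_T)-\frac\mu b\log\frac{T-N_T}{N_T-1}\Big|\le\Delta_{r,c}(\ell_T).
\end{align}
In both cases $N_T/T\to\tau$ almost surely. It is therefore enough to prove that $(\tau,F(\ell_T))\dto(\tau,H)$ and that $\lim_r\limsup_TP(\Delta_{r,c}(\ell_T)>\eps)=0$ for all $c$ and $\eps$.

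In case (ii), these statements are parts (b) and (a) of Lemma \ref{l:level}, with $Y_T=1$ and with $X$ a bounded continuous function of $F$.

In case (i), fix an $\omega$ for which \eqref{eq:birk} holds for the indicators $X$ of all sets $\{F\le y\}$ and $\{\Delta_{r,c}>\eps\}$ with rational parameters. Then
\begin{align*}
\int_0^1p(s)X(\omega,bTs)\,ds\rightarrow QX\int_0^1p(s)\,ds
\end{align*}
for step functions $p$, and by approximation for all integrable $p$. Take for $p$ the density of $\tau$ multiplied by the indicator of an interval. Since $Q(\Delta_{r,c}>\eps)\to0$ as $r\to\infty$, both statements hold conditionally on $\omega$. Bounded convergence gives the unconditional result.
\end{proof}

\begin{remark}
The non-arithmetic condition cannot be dropped in case (ii). If $b=1$, $\xi_t=0$ and $u_t=1$, then $C_T=\pi\cot(\pi z_0)+\log((1-\tau)/\tau)+o(1)$, which depends on the fractional part of $z_0$.
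\end{remark}

\subsection{Distribution of the limit}

To allow for ties, put $u_k^*=\sum_ju_j\one\{S_j=S_k\}$ if $k$ is the first index at which the path takes the value $S_k$, and $u_k^*=0$ otherwise. Comparing the sums of $|u_k^*|$ and $|u_k|$ over $S_k\in(\ell,\ell+1]$ and using \eqref{eq:unfold}, we find $\E|u_0^*|\le\E|u_0|$. Define $\kappa=\E|u_0^*|/|b|$. If $P(S_k=0)=0$ for all $k\ge1$, then $\kappa=\E|u_0|/|b|$.

Part (i) below is the Cauchy law of Aizenman and Warzel (2015); see Najnudel and Nikeghbali (2026) for stationary positive point measures of finite intensity. We repeat the argument of the former in our setting. Part (ii) is a stationary counterpart of the identity of Boole (1857) and of its asymptotic form for finite signed measures (Hru\v{s}\v{c}\"ev and Vinogradov, 1981).

\begin{proposition}\label{p:tails}
Assume (A).
\begin{enumerate}
\item[(i)] If $u_0\ge0$ almost surely, or $u_0\le0$ almost surely, then $\E e^{i\lambda H}=e^{-\pi|\lambda\mu/b|}$.
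\item[(ii)] In general, $yP(H>y)\to\kappa$ and $yP(H<-y)\to\kappa$ as $y\to\infty$.
\item[(iii)] If $U_n$ is not bounded in probability, as is the case under (B), then $\kappa>0$. If $\kappa>0$, then $H$ has no atoms.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) It suffices to treat $u_0\ge0$ and $\lambda>0$. On the upper half-plane $\mathrm{Im}\,F\ge0$, so $e^{i\lambda F}$ is bounded and analytic there. It is thus the Poisson integral of its boundary values. Since $\phi_s$ preserves $Q$,
\begin{align}\label{eq:poisson}
Qe^{i\lambda F(\ell+iy)}=Qe^{i\lambda F(\ell)}\qquad(y>0).
\end{align}
Fix $\ell\notin\cS$. Because $(2r)^{-1}\sum_{|S_k-\ell|\le r}u_k\to\mu/b$, integration by parts gives
\begin{align*}
\mathrm{Im}\,F(\ell+iy)=\sum_k\frac{u_ky}{(S_k-\ell)^2+y^2}\rightarrow\frac{\pi\mu}b\qquad(y\to\infty).
\end{align*}
The function $I(r)=\sum_{|S_k-\ell|\le r}u_k/(S_k-\ell)$ is bounded and tends to $F(\ell)$. Hence
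\begin{align*}
\mathrm{Re}\,F(\ell+iy)=\int_0^\infty\frac{r^2}{r^2+y^2}\,dI(r)=\int_0^\infty\big(F(\ell)-I(r)\big)\frac{2ry^2}{(r^2+y^2)^2}\,dr\rightarrow0.
\end{align*}
Letting $y\to\infty$ in \eqref{eq:poisson} proves (i).

(ii) For an integrable sequence $v_k=v_0\circ\theta^k$, let $F_v$ be the function of Lemma \ref{l:F} with $v_k$ in place of $u_k$. Then $F=F_{u^*}$. Applying (i) to the positive and negative parts of $v$ gives
\begin{align}\label{eq:weak}
Q(|F_v|>y)\le\frac{4\E|v_0|}{by}.
\end{align}
Fix $\delta\in(0,\frac12)$. Put $v_k=u_k^*$ if $|u_k^*|\le1/\delta$ and no $j$ satisfies $0<|S_j-S_k|\le2\delta$. Put $v_k=0$ otherwise. By dominated convergence, $\E|u_0^*-v_0|\to0$ as $\delta\to0$. The points $S_k$ with $v_k\neq0$ are more than $2\delta$ apart, so
\begin{align*}
F^0(\ell)=\sum_k\frac{v_k}{S_k-\ell}\one\{|S_k-\ell|\le\delta\}
\end{align*}
has at most one non-zero term. By \eqref{eq:unfold}, for $y\ge\delta^{-2}$,
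\begin{align}\label{eq:near}
Q(F^0>y)=Q(F^0<-y)=\frac1b\,\E\min\Big(\delta,\frac{|v_0|}y\Big)=\frac{\E|v_0|}{by}.
\end{align}

Next we show that $F_v-F^0\in L^2(Q)$. The sum of $|v_k|$ over the points $S_k$ in a unit interval is bounded by a constant that depends only on $\delta$. Define $h$ as in the proof of Lemma \ref{l:F}, with $v_k$ in place of $u_k$; it is bounded. We have $|1/s-1/j|\le j^{-2}$ when $j\neq0$ and $|s-j|\le\frac12$. Hence $F_v-F^0$ differs by a bounded function from $\lim_n\sum_{0<|j|\le n}h\circ\phi_j/j$. The sums $\sum_{j=1}^n\sin(j\lambda)/j$ are bounded uniformly in $n$ and $\lambda$. The spectral theorem and Fatou's lemma therefore put this limit in $L^2(Q)$. It follows that $yQ(|F_v-F^0|>\eps y)\to0$ for each $\eps>0$.

Write $F=F^0+(F_v-F^0)+F_{u^*-v}$ and let $0<\eps<\frac12$. By \eqref{eq:weak} and \eqref{eq:near}, every limit point of $yQ(F>y)$ or $yQ(F<-y)$ lies between
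\begin{align*}
\frac{\E|v_0|}{b(1+2\eps)}-\frac{4\E|u_0^*-v_0|}{b\eps}\qquad\text{and}\qquad
\frac{\E|v_0|}{b(1-2\eps)}+\frac{4\E|u_0^*-v_0|}{b\eps}.
\end{align*}
Let $\delta\to0$ and then $\eps\to0$.

(iii) The sum $R=\sum_ku_k(\one\{k>0\}-\one\{S_k>0\})$ has finitely many non-zero terms, and
\begin{align*}
R-R\circ\theta^n=U_n-\sum_ku_k^*\big(\one\{S_k>0\}-\one\{S_k>S_n\}\big).
\end{align*}
If $\kappa=0$, this gives $U_n=R-R\circ\theta^n=O_p(1)$. If $\kappa>0$, then by ergodicity $F$ almost surely has a pole. It is then a non-constant meromorphic function and takes each value on a countable set. Hence $m(F=y)=0$ for every $y$.
\end{proof}

\section{The ratio-based estimator with an arbitrary initial level}

It remains to treat samples without a crossing. When such a sample ends close to zero, we read it backwards from its random final level. The next lemma therefore allows a random starting level. Its proof uses only the joint law of the variables for each $T$, so the error process may be a different copy for each $T$.

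\begin{lemma}\label{l:gauss}
Assume (B). Let $n=n_T\to\infty$ be integers and let $a_T=n\lambda_T$, where $\lambda_T$ is random with values in a fixed compact subset of $(0,\infty)$. Suppose that either
\begin{enumerate}
\item[(a)] $\lambda_T\pto\lambda=1$, or
\item[(b)] $T/n\to\infty$ and $(\lambda_T,W_n)\dto(\lambda,\sigma W)$ in $\mathbb R\times D[0,K]$ for each integer $K$, with $W$ independent of $\lambda$.
\end{enumerate}
Then, jointly with $\lambda_T\dto\lambda$,
\begin{align*}
\sqrt{\frac{a_T(a_T+bT)}T}\;\sum_{t=1}^T\frac{u_t}{a_T+S_t}\dto N(0,\sigma^2),
\end{align*}
and the Gaussian limit is independent of $\lambda$.
\end{lemma}

\begin{proof}
For each $\eps>0$, the variable $\sup_{t\ge0}(|x_t|-\eps t)$ is finite. Consequently,
\begin{align}\label{eq:rel}
\sup_{t\ge0}\frac{|x_t|}{a_T+bt}\pto0.
\end{align}
By passing to subsequences, we may assume that $T/n\to\beta\in[0,\infty]$.

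If $\beta<\infty$, we are in case (a). By \eqref{eq:rel}, the weights $a_T/(a_T+S_t)$, $t\le T$, are uniformly within $o_p(1)$ of $q(t/T)$, where $q(r)=1/(1+b\beta r)$. With probability tending to one, their total variation is at most $4a_T^{-1}\sum_{t\le T}|b+\xi_t|=O_p(1)$. Lemma \ref{l:weights} and \eqref{eq:q} give
\begin{align*}
\frac{a_T}{\sqrt T}\sum_{t=1}^T\frac{u_t}{a_T+S_t}\dto N\Big(0,\frac{\sigma^2}{1+b\beta}\Big).
\end{align*}
Since $(a_T+bT)/a_T\pto1+b\beta$, the claim follows.

If $\beta=\infty$, then (a) is a special case of (b). For $t\le Kn$, compare the weights $n/(a_T+S_t)$ with $1/(\lambda_T+bt/n)$ in the same way. Lemma \ref{l:weights}, \eqref{eq:q} and the continuous mapping theorem give, jointly with $\lambda_T$,
\begin{align*}
\sqrt n\sum_{t\le Kn}\frac{u_t}{a_T+S_t}\dto\sigma\int_0^K\frac{dW(r)}{\lambda+br}.
\end{align*}
With probability tending to one, $a_T+S_t\ge bt/2$ for all $t\ge1$. On this event, summation by parts from $k=Kn<T$ gives
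\begin{align*}
\Big|\sum_{t=k+1}^T\frac{u_t}{a_T+S_t}\Big|\le\frac{2|U_T-U_k|}{bT}+\frac4{b^2}\sum_{t>k}\frac{|U_t-U_k|\,|b+\xi_{t+1}|}{t^2}.
\end{align*}
By (B) and the Cauchy--Schwarz inequality, the right side has mean $O((Kn)^{-1/2})$, uniformly in $K$ and $T$. We may therefore let $K\to\infty$. The normalizing factor in the lemma is $\sqrt{b\lambda_Tn}\,(1+o(1))$, so the limit is $\sigma\sqrt{b\lambda}\int_0^\infty(\lambda+br)^{-1}dW(r)$. Given $\lambda$, this variable is $N(0,\sigma^2)$.
\end{proof}

We can now prove the main result. Taking $y'=\infty$ gives \eqref{eq:main1} and \eqref{eq:main2}.

\begin{proposition}\label{p:main}
Assume (C), and let $|z_0|\to\infty$ as $T\to\infty$. For each $y'\in(-\infty,\infty]$, uniformly in $y\in\mathbb R$,
\begin{enumerate}
\item[(i)] $P\big(z_0z_T>0,\ \sqrt{Tz_0z_T}\,(\hat\alpha_1-\alpha)\le y\big)=P(z_0z_T>0)\,\Phi(y/\sigma)+o(1)$;
\item[(ii)] $P\big(z_0z_T<0,\ Z_T\le y',\ T(\hat\alpha_1-\alpha)\le y\big)=P(z_0z_T<0,\ Z_T\le y')\,P(H\le y)+o(1)$.
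\end{enumerate}
Here $Z_T$ is the normalized error of $\hat\alpha_2$ from Proposition \ref{p:ols}.
\end{proposition}

\begin{proof}
Both limiting distribution functions are continuous, by Proposition \ref{p:tails}(iii). It thus suffices to consider a fixed $y$, and we may argue along subsequences. Since $x_T/\sqrt T$ has a non-degenerate Gaussian limit, $|z_T|\pto\infty$ for any sequence $z_0$.

Suppose that $z_0\to+\infty$. Then $z_T/(z_0+bT)\pto1$, so both sides of (ii) tend to zero. Part (i) is Lemma \ref{l:gauss}(a) with $a_T=z_0$ and $n=\lceil z_0\rceil$. For the rest of the proof, let $\ell_T=-z_0\to\infty$.

\emph{Proof of (ii).} On $\{z_T>0\}$ we have $N_T\le T$. If also $N_T>T-r$, then
\begin{align*}
0<z_T\le S_T-S_{N_T-1}\le\sum_{t=T-r+1}^T|b+\xi_t|.
\end{align*}
For fixed $r$, this event has probability $o(1)$, because $|z_T|\pto\infty$. Moreover, $N_T\to\infty$ almost surely. Under (B) we may use \eqref{eq:approx} with $\mu=0$ and $c=\infty$. Lemma \ref{l:level}(a) then yields
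\begin{align*}
\big(C_T-F(\ell_T)\big)\one\{z_T>0\}\pto0.
\end{align*}

Let $Y_T=\one\{z_T>0,\ Z_T\le y'\}$. We have $z_T\circ\theta-z_T=\xi_{T+1}-\xi_1=O_p(1)$. By \eqref{eq:Z} and summation by parts,
\begin{align*}
Z_T\circ\theta-Z_T=T^{-1/2}\sum_{t=1}^Tq_T(t/T)(u_{t+1}-u_t)+o_p(1)=o_p(1).
\end{align*}
Since $|z_T|\pto\infty$ and $Z_T$ has a continuous limit law, $Y_T\circ\theta-Y_T\pto0$. Apply Lemma \ref{l:level}(b) to bounded continuous functions of $F$. As $H$ has no atoms, (ii) follows.

\emph{Proof of (i).} We may assume that $(z_0+bT)/\sqrt T\to c\in[-\infty,\infty]$. If $c=\infty$, then $P(z_T<0)\to0$ and there is nothing to prove. Otherwise $|z_0|\ge bT/2$ for large $T$. Reverse time by setting
\begin{align*}
u_t'=-u_{T+1-t},\qquad S_t'=S_{T+1}-S_{T+1-t},\qquad a_T'=-z_{T+1}.
\end{align*}
Then $a_T'+S_t'=-z_{T+1-t}$, so that
\begin{align*}
C_T=\sum_{t=1}^T\frac{u_t'}{a_T'+S_t'},\qquad a_T'(a_T'+bT)=z_{T+1}(z_0+b+x_{T+1})=z_0z_T(1+o_p(1)).
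\end{align*}
The law of $(u_t',S_t')$ does not depend on $T$. It satisfies (B), by stationarity and because $W(1)-W(1-r)$ is a Brownian motion.

If $c=-\infty$, take $n=\lceil-z_0-bT\rceil$. Then $a_T'/n\pto1$ and $P(z_T<0)\to1$. Lemma \ref{l:gauss}(a), with $\lambda_T$ the point of $[\frac12,2]$ nearest to $a_T'/n$, proves (i).

If $c$ is finite, take $n=\lceil\sqrt T\rceil$, so that $a_T'/n\dto N(-c,\varsigma^2)$. Let $\lambda_T$ be the point of $[\eps,1/\eps]$ nearest to $a_T'/n$, and fix $K$. By the Beveridge--Nelson decomposition, $a_T'/n$ is within $o_p(1)$ of a function of $(\eta_t)_{t\le T-Kn}$. The partial-sum process of $u_t'$ on $[0,K]$ is uniformly within $o_p(1)$ of a function of $(\zeta_t)_{t>T-Kn}$. These two families are independent, so Lemma \ref{l:gauss}(b) applies. On the event $B_T=\{2\eps<\lambda_T<1/(2\eps)\}$ we have $n\lambda_T=a_T'$, and therefore
\begin{align*}
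P\big(B_T,\ \sqrt{|z_0z_T|/T}\;C_T\le y\big)=P(B_T)\,\Phi(y/\sigma)+o(1).
\end{align*}
The symmetric difference of $B_T$ and $\{z_T<0\}$ has a limiting probability that vanishes as $\eps\to0$. This completes the proof.
\end{proof}

\begin{remark}
Suppose instead that $z_0$ tends to a finite value $z$ with $P(z+S_t=0)=0$ for all $t\ge1$. The uniformity noted after \eqref{eq:abel} gives $C_T\to\sum_{t\ge1}u_t/(z+S_t)$ almost surely. Thus, under (C) with continuously distributed $S_t$, every sequence of initial levels has a subsequence along which the limit law is identified.
\end{remark}

\section{Details on the Newey--West standard error}

For a finitely supported sequence $V$ and an integer $M\ge1$, define the seminorm
\begin{align*}
\|V\|_M^2=\sum_{s,t}\Big(1-\frac{|s-t|}M\Big)_+V_sV_t=\frac1M\sum_{j\in\mathbb Z}\Big(\sum_{t=j+1}^{j+M}V_t\Big)^2\le M\sum_tV_t^2.
\end{align*}
The Newey--West standard error of $\hat\alpha_1$ is $SE=T^{-1}\|\hat V\|_M$, where $\hat V_t=G_t/z_t-\hat\alpha_1$ for $1\le t\le T$ and $\hat V_t=0$ otherwise.

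\begin{proposition}\label{p:hac}
Assume (B), and let $M\to\infty$ with $M/T\to0$.
\begin{enumerate}
\item[(i)] If $z_0$ is fixed and $P(z_t=0)=0$ for all $t\ge1$, then $T\cdot SE\to|L|$ almost surely. For Lebesgue-almost every $z_0$, we have $L\ne0$ and $|\hat\alpha_1-\alpha|/SE\to1$ almost surely.
\item[(ii)] In case (ii) of Proposition \ref{p:zero}, $T\cdot SE-|C_T|\pto0$ and $|\hat\alpha_1-\alpha|/SE\pto1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with (ii). For $\ell\notin\cS$, write $v_k=u_k/(S_k-\ell)$ and $N=N(\omega,\ell)$. Define
\begin{align*}
B_K=\sum_{|k-N|\le K}|v_k|,\qquad\Lambda_K=\sup_I\Big|\sum_{k\in I}v_k\Big|,\qquad\Gamma=\sup_{J\ge1}J\sum_{|k-N|>J}v_k^2,
\end{align*}
where $I$ ranges over the finite integer intervals disjoint from $[N-K,N+K]$. These functions are undated and lower semicontinuous off $\cS$. There, $B_K$ and $\Gamma$ are locally bounded, the latter by the ergodic theorem for $u_k^2$. By \eqref{eq:abel} in both directions of time, $\Lambda_K\to0$ locally uniformly.

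Apply Lemma \ref{l:level}(a) to $B_K/r$, $\Gamma/r$ and $\Lambda_r$. At the level $\ell_T$, it shows that $B_K$ and $\Gamma$ are $O_p(1)$ and that $\lim_K\limsup_TP(\Lambda_K>\eps)=0$.

Let $V_t=u_t/z_t$ for $1\le t\le T$ and $V_t=0$ otherwise. Since $V_t-\hat V_t=C_T/T$ on the sample, $\|V-\hat V\|_M\le|C_T|\sqrt{M/T}$. Fix integers $A,K\ge1$, and take $M>K$. Split $V=V^1+V^2+V^3$ according to whether
\begin{align*}
|t-N_T|\le K,\qquad K<|t-N_T|\le AM,\qquad\text{or}\qquad|t-N_T|>AM.
\end{align*}
For the first part, $\big|\,\|V^1\|_M^2-(\sum_tV_t^1)^2\big|\le2KB_K^2/M$ and $|C_T-\sum_tV_t^1|\le2\Lambda_K$. For the second, at most $(2A+1)M$ windows of length $M$ meet the support of $V^2$, and each window sum is at most $2\Lambda_K$ in absolute value. For the third, $\|V^3\|_M^2\le\Gamma/A$. Together,
\begin{align}\label{eq:hac}
\big|T\cdot SE-|C_T|\big|\le|C_T|\sqrt{\frac MT}+B_K\sqrt{\frac{2K}M}+2\big(1+\sqrt{2A+1}\big)\Lambda_K+\sqrt{\frac\Gamma A}.
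\end{align}
Let $T$, then $K$, and then $A$ tend to infinity. This proves that $T\cdot SE-|C_T|\pto0$. Since $C_T\dto H$ and $P(H=0)=0$, part (ii) follows.

For (i), use the same definitions with $N=0$ and only the indices $k\ge1$. The quantities $B_K,\Lambda_K,\Gamma$ then do not depend on $T$, and \eqref{eq:hac} gives $T\cdot SE\to|L|$ almost surely.

Finally, $L$ is almost surely a meromorphic function of $z_0$, by \eqref{eq:abel}. By Proposition \ref{p:tails}(iii) and ergodicity, $u_k^*\ne0$ for infinitely many $k>0$. As soon as $S_k>\sup_{j\le0}S_j$, such a $k$ gives a pole of $L$ at $z_0=-S_k$. Hence $L$ has only countably many zeros, and Fubini's theorem gives $P(L=0)=0$ for almost every $z_0$.
\end{proof}

\end{document}
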